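\documentclass[11pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\def\bp{\noindent{\it Proof.}\ }
\def\ep{\hfill $\Box$}
\def\sumk{\sum_{k=1}^K}
\def\N{{\mathbb N}}
\def\cS{{\mathcal S}}
\def\E{{\mathrm E}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the optimality of flow-aware CSMA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bonald and Feuillet proved that flow-aware CSMA stabilizes a wireless network with any finite conflict graph whenever the traffic intensities are interior to the capacity region. Their model has Poisson flow arrivals, exponential flow sizes and separated packet and flow time-scales. We prove the same theorem in a few lines, without any comparison with maximal weight scheduling. Apart from Foster's criterion, applied to a weighted sum of log-factorials, the proof needs only the expansion of a product and the inequality $\log u\le u$.
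\end{abstract}

\end{frontmatter}

\section{Introduction}

Under CSMA (Carrier Sense Multiple Access), a transmitter waits for a random time, listens to the channel and sends a packet if it hears no conflicting transmission. This rule takes no account of congestion, and capacity may be wasted as a result. Take three links in a row, the middle one interfering with the other two. The outer links can hold the channel in turn and shut out the middle link, however many flows are waiting there.

Bonald and Feuillet \cite{BF10} removed this defect by giving each {\it flow} its own backoff timer, so that a link competes for the channel in proportion to its number of flows. They called this scheme flow-aware CSMA and showed that it is optimal: for Poisson arrivals and exponential flow sizes, and under time-scale separation, the network is stable throughout the interior of the capacity region, whatever the conflict graph.

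Our contribution is a simpler proof of this theorem, in the same generality. Let $x_k$ be the number of flows at link $k$. We measure congestion by a weighted sum of the terms $\log(x_k!)$. The contribution of arrivals to the drift then involves the products $\prod_{k\in T}(1+x_k)$ over feasible schedules $T$. Once expanded, such a product is, up to constant factors, part of the sum that normalizes the CSMA schedule probabilities. This normalizing constant cancels against the contribution of departures. The result is one explicit drift inequality, valid in every state, with no remainder to estimate and no separate treatment of empty links.

The next section reviews the existing proofs and the ideas we borrow. Section \ref{sec:model} recalls the model and Section \ref{sec:csma} contains the proof. A steady-state bound is deduced in Section \ref{sec:perf}, and Section \ref{sec:conclusion} closes the paper.

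\section{Related work}

Optimal scheduling goes back to the maximal weight policy of Tassiulas and Ephremides \cite{TE92}. Jiang and Walrand \cite{JW10}, Rajagopalan, Shah and Shin \cite{RSS09} and Ni, Tan and Srikant \cite{NTS09} showed that adaptive forms of CSMA can match its stability region at packet level.

The flow-level proof of Bonald and Feuillet \cite{BF10} also goes through maximal weight scheduling. It applies Foster's criterion to a weighted sum of the terms $x_k(\log(\alpha_kx_k)-1)$, where $\alpha_k$ is the CSMA parameter of link $k$, and splits the drift into a main term and a bounded remainder. A lemma adapted from \cite{NTS09} then shows that, outside a finite set of states, the schedules of nearly maximal weight carry most of the probability. The multi-channel extension \cite{BF12} follows the same plan. It adds a second lemma to deal with schedules that are unavailable because some links have too few flows. The shortest route we know from the literature is to replace the first lemma by the Gibbs variational principle, as used in \cite{RSS09,SS10}: the mean log-weight of the selected schedule is within $\log N$ of the maximum, $N$ being the number of schedules. This substitution still leaves the remainder and the empty links to be handled.

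Two of our ingredients come from this line of work. First, our Lyapunov function is a discrete version of that of \cite{BF10}, by Stirling's formula. Taking partial sums in order to get exact increments is a standard device, used for instance by Shneer and Stolyar \cite{SS18}. Second, our use of $\log u\le u$ is a crude form of the entropy bound behind the Gibbs principle. The step we have not seen in this context is the expansion (\ref{eq:expand}) below, which links the exact increments directly to the normalizing constant. It makes the remainder, the case of empty links and the maximal weight all unnecessary.

\section{Model}
\label{sec:model}

The model is that of \cite{BF10}. For any vector $y$ and any set of links $S$, we write $y^S=\prod_{k\in S}y_k$, with $y^\emptyset=1$.

\paragraph{Wireless network}
Links $1,\ldots,K$ are the vertices of a conflict graph. A {\it schedule} is a set of links no two of which are adjacent. Let $\cS$ be the set of schedules and $N$ its cardinality. The empty set and the singletons are schedules, and so is any subset of a schedule.

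\paragraph{Capacity region}
Link $k$ transmits at rate $\varphi_k>0$ when active. The {\it capacity region} consists of the vectors with components
$$
\varphi_k\sum_{T\ni k}q_T,\quad k=1,\ldots,K,
$$
where $q$ ranges over the probability measures on $\cS$.

\paragraph{Flow-level dynamics}
Link $k$ receives a Poisson stream of flows of rate $\lambda_k>0$, whose sizes are exponential with mean $\sigma_k>0$. Its traffic intensity is $\rho_k=\lambda_k\sigma_k$. The state $x\in\N^K$ gives the number of flows at each link. Time-scale separation means that, in state $x$, the access algorithm spends a fraction of time $p_S(x)$ in schedule $S$, so that link $k$ is served at rate
\begin{equation}\label{eq:phi}
\phi_k(x)=\varphi_k\sum_{S\ni k}p_S(x).
\end{equation}
The state is thus a Markov process $X(t)$, which jumps from $x$ to $x+e_k$ at rate $\lambda_k$ and, if $x_k>0$, to $x-e_k$ at rate $\phi_k(x)/\sigma_k$. Here $e_k$ is the $k$-th unit vector. All these rates are bounded.

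\paragraph{Stability condition}
The network is called {\it stable} if $X(t)$ is positive recurrent. The drift of a function $F$ is
$$
\Delta F(x)=\sumk\lambda_k\bigl(F(x+e_k)-F(x)\bigr)+\sum_{k:x_k>0}\frac{\phi_k(x)}{\sigma_k}\bigl(F(x-e_k)-F(x)\bigr).
$$
We use Foster's criterion \cite{Foster53} in the following form, obtained by uniformization: if $X(t)$ is irreducible and some function $F:\N^K\to[0,\infty)$ satisfies $\Delta F(x)\le-1$ outside a finite set, then $X(t)$ is positive recurrent.

\section{Flow-aware CSMA}
\label{sec:csma}

\paragraph{Algorithm}
Every flow has its own backoff timer. When the timer expires, the flow sends a packet, unless its link or a conflicting link is already active, and then draws a new backoff time. Let $\alpha_k>0$ be the mean transmission time of a packet at link $k$ divided by the mean backoff time of a flow at that link.

\paragraph{Equivalent scheduling}
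With exponential packet sizes and backoff times, an unblocked link $k$ switches on at $\alpha_kx_k$ times the rate at which it switches off. Detailed balance gives the schedule probabilities
\begin{equation}\label{eq:p}
p_S(x)=\frac{\alpha^Sx^S}{Z(x)},\quad\mbox{where}\quad Z(x)=\sum_{U\in\cS}\alpha^Ux^U\ge1.
\end{equation}
As in \cite{BF10}, equations (\ref{eq:phi}) and (\ref{eq:p}) define the flow-level process. This process is irreducible, since $\lambda_k>0$ and $\phi_k(x)>0$ whenever $x_k>0$.

\paragraph{Optimality}
We can now state and prove the theorem. Two constants appear:
$$
m=\min_{U\in\cS}\alpha^U>0,\qquad C=\frac1m\sum_{U\in\cS}\alpha^U.
$$

\begin{theorem}[Bonald and Feuillet \cite{BF10}]\label{theo}
For any conflict graph and any $\alpha_1,\ldots,\alpha_K>0$, the process $X(t)$ is positive recurrent if $\rho$ is an interior point of the capacity region.
\end{theorem}
\bp
Since $\rho$ is interior, there are $\epsilon>0$ and a probability measure $q$ on $\cS$ such that
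\begin{equation}\label{eq:slack}
\frac{\rho_k}{\varphi_k}+\epsilon=\sum_{T\ni k}q_T,\quad k=1,\ldots,K.
\end{equation}
Let
$$
F(x)=\sumk\frac{\sigma_k}{\varphi_k}\log(x_k!)\ge0.
$$
An arrival at link $k$ adds $\log(1+x_k)$ to $\log(x_k!)$, and a departure subtracts $\log x_k$. By (\ref{eq:phi}) and (\ref{eq:slack}),
\begin{equation}\label{eq:exact}
\Delta F(x)+\epsilon\sumk\log(1+x_k)=\sum_{T\in\cS}q_T\log\prod_{k\in T}(1+x_k)-\sum_Sp_S(x)\log x^S,
\end{equation}
where sums over $S$ run over the schedules with $p_S(x)>0$, that is, with $x^S>0$. Every subset of a schedule $T$ is a schedule, so
\begin{equation}\label{eq:expand}
\prod_{k\in T}(1+x_k)=\sum_{U\subseteq T}x^U\le\frac{Z(x)}{m}.
\end{equation}
Inserting this in (\ref{eq:exact}), then using $\log u\le u$ and (\ref{eq:p}), we obtain for every state $x$:
\begin{equation}\label{eq:drift}
\Delta F(x)+\epsilon\sumk\log(1+x_k)
\le\sum_Sp_S(x)\log\frac{Z(x)}{m\,x^S}
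\le\sum_Sp_S(x)\frac{Z(x)}{m\,x^S}
=\sum_S\frac{\alpha^S}{m}\le C.
\end{equation}
Hence $\Delta F(x)\le-1$ outside a finite set, and Foster's criterion applies.
\ep

\section{Steady-state performance}
\label{sec:perf}

The proof of the theorem is complete. As a by-product, inequality (\ref{eq:drift}) bounds the number of flows in equilibrium, by the usual passage from drift to stationary expectation (see e.g.~\cite{GZ08}).

\begin{prop}
Under the assumptions of Theorem \ref{theo}, let $\epsilon>0$ satisfy (\ref{eq:slack}) and let $X$ have the stationary distribution. Then
$$
\sumk\E[\log(1+X_k)]\le\frac{\log C}{\epsilon}.
$$
\end{prop}
\bp
Put $L(x)=\sum_k\log(1+x_k)$. Using Jensen's inequality instead of $\log u\le u$ in (\ref{eq:drift}) gives $\Delta F\le\log C-\epsilon L$. Start the process from the empty state. The number of jumps up to time $t$ is dominated by a Poisson variable and $F$ grows at most quadratically, so Dynkin's formula applies:
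$$
0\le\E[F(X(t))]=\int_0^t\E[\Delta F(X(s))]\,ds\le t\log C-\epsilon\int_0^t\E[L(X(s))]\,ds.
$$
Since $X(s)$ converges in distribution to $X$, Fatou's lemma gives $\liminf_{s\to\infty}\E[L(X(s))]\ge\E[L(X)]$. Dividing by $t$ and letting $t\to\infty$ yields the result.
\ep

\medskip
When $\alpha_k=1$ for all $k$, we have $C=N\le2^K$. The average of $\E[\log(1+X_k)]$ over the links is then at most $(\log2)/\epsilon$, whatever the size and topology of the network.

\section{Conclusion}
\label{sec:conclusion}

The optimality of flow-aware CSMA rests on two facts: subsets of schedules are schedules, and each schedule $S$ is selected with probability proportional to $\alpha^Sx^S$. The first bounds the effect of arrivals in terms of $Z(x)$, and the second cancels $Z(x)$. The conflict graph plays no other role, so the proof holds unchanged for any family of schedules that contains the singletons and is closed under taking subsets.

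We have kept the modelling assumptions of \cite{BF10}, including time-scale separation. Stability without that assumption, conjectured in \cite{BF12}, is not addressed here.

\end{document}
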